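\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\vf}{\boldsymbol f}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vzero}{\boldsymbol 0}
\newcommand{\ind}{\boldsymbol 1}
\newcommand{\dd}{\,\mathrm d}

\title{Decision-Alignment of Uncertainty Metrics:\\ A Short Proof from Two Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluation metric is \emph{decision-aligned} if it orders predictions as some weighted average of downstream utilities does.
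Schneider, Rochussen, Stiller, and Fortuin determined which standard uncertainty metrics have this property in four decision problems.
Their proof combines a separability lemma, counterexamples tailored to individual metrics, and a functional equation.
We give a shorter proof, built on two pairs of predictions that the metrics fail to tell apart.
In classification, one pair treats the four calibration and ranking metrics together.
In regression, one pair ties all six metrics and settles both decision problems.
The argument applies to every sample size $n\ge2$ and to arbitrary prior measures.
It also corrects a side remark of the original about selecting the entire dataset.
\end{abstract}

\section{Introduction}\label{sect:intro}

Methods for uncertainty quantification (UQ) are compared by generic metrics, but they are used to make decisions.
\citet{schneider} asked when the two agree: is a given metric an increasing function of decision loss, averaged over some prior on decision problems?
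Their main result, summarized in their Table~1 and restated in Table~\ref{tab:summary}, answers this for the usual metrics.
Its positive entries are one-line integrals.
The work lies in the 23 negative entries, each of which must exclude every prior and every increasing function.

We observe that \textbf{the metrics need not be attacked one at a time, because they overlook the same changes to a prediction}.
It is enough to make such a change and see what it costs the decision-maker.
Our contributions are as follows:
\begin{enumerate}
\item We rule out the four calibration and ranking metrics for binary decisions by a single argument (Section~\ref{sect:class}).
\item We derive all twelve negative regression entries from a single pair of predictions (Section~\ref{sect:reg}).
\item We obtain each negative entry for every $n\ge2$, and we show that the exception claimed in \cite{schneider} for accuracy at $k=n$ does not hold (Remark~\ref{rem:kn}).
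\end{enumerate}

\begin{table}[t]
\caption{The result to be proved, for classification \emph{(top)} and regression \emph{(bottom)}. A measure is a prior under which the metric is decision-aligned. The metrics are defined in Appendix~\ref{app:metrics}.}
\label{tab:summary}
\medskip
\centering
\begin{tabular}{lll}
\toprule
Metric & Binary decision & Top-$k$ selection\\
\midrule
NLL & $\mathrm dc/(c(1-c))$ & not aligned\\
BS & $2\dd c$ & not aligned\\
Acc & $2\delta_{1/2}$ & not aligned\\
ECE, MCE, R-AUC, E-Det & not aligned & not aligned\\
\midrule
Metric & Selective prediction & Top-$k$ selection\\
\midrule
NLL & not aligned; $\varepsilon\lambda^{-2}\dd\lambda$ if $\lambda,\sigma^2>\varepsilon>0$ & not aligned\\
MSE & not aligned; $\delta_\infty$ if $\lambda=\infty$ is allowed & not aligned\\
ECE, MCE, R-AUC, E-Det & not aligned & not aligned\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sect:related}

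No earlier result is assumed in our proofs, but several ideas are borrowed.
Appendix~\ref{app:scope} matches our statements to those of \cite{schneider}.

\paragraph{The original proof}
The only earlier proof we know is that of \citet{schneider}; later work such as \cite{ahmadian} quotes its conclusions.
It shows that alignment with a separable utility forces a metric to be coordinate-independent, and then refutes coordinate-independence through six constructions, each at a sample size chosen for the purpose.
For the Gaussian likelihood, a five-step argument identifies the increasing function, recovers the prior by differentiation, and finds a divergent integral.
Squared error and top-$k$ regression have further arguments of their own.
Our two ties replace all of these steps.
From \cite{schneider} we keep the proof for top-$k$ classification and the Pareto integral for the Gaussian likelihood, which are already short.
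The devices of using zero labels, staying inside one bin, and setting one instance against $n-1$ identical ones also appear there.

\paragraph{Scoring rules \& decisions}
Binary proper scoring rules are, under regularity conditions, mixtures of cost-weighted classification losses \cite{schervish}.
The three classification priors in Table~\ref{tab:summary} are standard instances \cite{buja,gneiting}, which we check by direct integration.

\paragraph{Known weaknesses of UQ metrics}
Each effect behind our ties is familiar.
Errors within a bin can cancel in binned calibration measures \cite{nixon}, and the area under the ROC curve depends only on ranks \cite{hanley}.
The Gaussian likelihood grows without bound as the variance shrinks at an exactly fitted point (see, e.g., \cite{wongtoi}).
What we add is a way of triggering these effects simultaneously.

\section{Shared ties of UQ metrics}\label{sect:theory}

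\subsection{Decision-alignment and ties}

Fix any $n\ge2$.
A metric $M_{\vy}(\vf)$ and a utility $U_{\theta,\vy}(\vf)$ assign numbers to predictions $\vf=(f_1,\dots,f_n)$ and labels $\vy=(y_1,\dots,y_n)$.
A \emph{prior} $\nu$ is a nonnegative, nonzero, possibly infinite measure on the parameter space $\Theta$.
Its \emph{risk} is
\[
R_{\vy}(\vf):=\int_\Theta-U_{\theta,\vy}(\vf)\dd\nu(\theta).
\]

\begin{definition}[Decision-alignment \cite{schneider}]
We call $M$ \emph{decision-aligned} with $\{U_\theta\}_{\theta\in\Theta}$ if some prior $\nu$ has the following property.
For each $\vy$, the risk is well-defined and finite on the domain of $M_{\vy}$, and $R_{\vy}=h_{\vy}\circ M_{\vy}$ for a strictly increasing function $h_{\vy}$ on the image of $M_{\vy}$.
\end{definition}

A strictly increasing function is injective, so alignment implies
\begin{equation}\label{eq:tie}
M_{\vy}(\vf)=M_{\vy}(\vg)\quad\Longleftrightarrow\quad R_{\vy}(\vf)=R_{\vy}(\vg).
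\end{equation}
\textbf{Every negative entry comes from violating \eqref{eq:tie} at one label vector.}
We drop the subscript $\vy$ once the labels are fixed.

\subsection{Classification}\label{sect:class}

Here $y_i\in\{0,1\}$, and $f_i\in[0,1]$ is the probability assigned to label $1$.
The metrics are negative log-likelihood (NLL), Brier score (BS), negated accuracy (Acc), expected and maximum calibration error (ECE, MCE), retention-curve area (R-AUC), and error detection (E-Det).

\subsubsection{Binary decision}

A false positive costs $c\in(0,1)$ and a false negative costs $1-c$.
Thresholding at $c$ gives
\[
-U_{c,\vy}(\vf)=\frac1n\sum_{i=1}^n\bigl[y_i(1-c)\ind_{f_i\le c}+(1-y_i)\,c\,\ind_{f_i>c}\bigr].
\]

\begin{proposition}[\citet{buja}]\label{prop:bdpos}
Under the priors $\mathrm dc/(c(1-c))$, $2\dd c$, and $2\delta_{1/2}$, the risk equals $\mathrm{NLL}$, $\mathrm{BS}$, and $\mathrm{Acc}+1$, respectively.
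Hence these metrics are decision-aligned with $\{U_c\}_{c\in(0,1)}$.
\end{proposition}

\begin{proof}
An instance with prediction $f$ contributes $\int_{(0,f)}c\dd\nu$ to $nR$ if its label is $0$, and $\int_{[f,1)}(1-c)\dd\nu$ if its label is $1$.
These integrals equal $-\log(1-f)$ and $-\log f$ under the first prior, $f^2$ and $(1-f)^2$ under the second, and $\ind_{f>1/2}$ and $\ind_{f\le1/2}$ under the third.
\end{proof}

\begin{proposition}\label{prop:bdneg}
None of ECE, MCE, R-AUC, and E-Det is decision-aligned with $\{U_c\}_{c\in(0,1)}$.
\end{proposition}

\begin{proof}[Proof sketch]
Within one bin, move every prediction toward its label while keeping their mean and their order.
All four metrics stay the same, whereas the loss drops at every threshold crossed and rises at none.
So the prior vanishes on an interval.
The risk is constant on predictions from that interval, but the metrics are not.
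Appendix~\ref{app:bdneg} gives the complete argument.
\end{proof}

\subsubsection{Top-\texorpdfstring{$k$}{k} selection}

Let $U_{k,\vy}(\vf)$ be the mean label of the $k$ instances with the largest predictions.

\begin{proposition}\label{prop:ctop}
None of the seven classification metrics is decision-aligned with $\{U_k\}_{1\le k\le n-1}$, or with $\{U_k\}_{1\le k\le n}$.
\end{proposition}

\begin{proof}[Proof (following \cite{schneider})]
At $\vy=\vzero$ every $U_k$ vanishes, so by \eqref{eq:tie} an aligned metric is constant.
But E-Det is $-1$ at $(0.6,0.1,\dots,0.1)$ and $0$ at $(0.9,0.4,\dots,0.4)$.
At $(p,\dots,p)$, the NLL is $-\log(1-p)$, the BS is $p^2$, the ECE and MCE are $p$, and $\mathrm{Acc}+1$ and R-AUC are $\ind_{p>1/2}$.
\end{proof}

\begin{remark}[Selecting every instance]\label{rem:kn}
Remark~3.10 of \cite{schneider}, repeated in their Table~1, asserts that Acc becomes aligned under $\delta_n$ once $k=n$ is allowed.
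This is incorrect, since $U_n=\frac1n\sum_iy_i$ does not depend on $\vf$ while Acc does.
Their propositions exclude $k=n$ and are unaffected.
\end{remark}

\subsection{Regression}\label{sect:reg}

Now $y_i\in\mathbb R$, and $f_i=(\mu_i,\sigma_i^2)$ is a Gaussian prediction with $\sigma_i^2>0$.
The metrics are NLL, mean squared error (MSE), ECE, MCE, R-AUC, and E-Det.

Consider a model that is badly wrong on one instance and exact on the others.
Lowering the variance of the wrong prediction worsens the NLL, and lowering the variances of the exact predictions can restore it.
\textbf{The other five metrics notice neither change.}

\begin{lemma}[Six-way tie]\label{lem:tie}
Fix $\vy=\vzero$ and $0<t<a<b$.
For every sufficiently large $m>0$, there is an $s\in(0,t)$ such that each of the six regression metrics takes the same value at
\[
\vf=\bigl((-m,a),(0,s),\dots,(0,s)\bigr)
\quad\text{and}\quad
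\vg=\bigl((-m,b),(0,t),\dots,(0,t)\bigr).
\]
\end{lemma}

\begin{proof}[Proof sketch]
The two vectors share their errors, their uncertainty ranking, and their interval coverage, and $s$ is chosen to match the NLL.
Appendix~\ref{app:tie} lists the values.
\end{proof}

\subsubsection{Selective prediction}

The decision-maker either reports $\mu_i$ under squared loss or pays $\lambda$ to abstain, so that
\[
-U_{\lambda,\vy}(\vf)=\frac1n\sum_{i=1}^n\bigl[(\mu_i-y_i)^2\,\ind_{\sigma_i^2\le\lambda}+\lambda\,\ind_{\sigma_i^2>\lambda}\bigr].
\]

\begin{proposition}\label{prop:spneg}
None of the six regression metrics is decision-aligned with $\{U_\lambda\}_{\lambda\in(0,\infty)}$.
\end{proposition}

\begin{proof}[Proof sketch]
Use the six-way tie with an interval $[a,b)$ of positive prior mass.
For $\lambda$ in this interval, $\vf$ pays $m^2$ where $\vg$ abstains.
What $\vf$ saves on the exact instances is bounded independently of $m$, so the risks differ for large $m$.
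Appendix~\ref{app:spneg} gives the inequality.
\end{proof}

The tie needs arbitrarily small variances and prior mass at finite costs.
Without one or the other, alignment becomes possible.

\begin{proposition}\label{prop:sppos}
Let $\varepsilon>0$.
On predictions with all $\sigma_i^2>\varepsilon$, the NLL is decision-aligned with $\{U_\lambda\}_{\lambda>\varepsilon}$ under $\varepsilon\lambda^{-2}\dd\lambda$, with $h_{\vy}(x)=2\varepsilon x-\varepsilon\log(2\pi\varepsilon)$.
If $\lambda=\infty$ (never abstain) is allowed, the MSE is decision-aligned under $\delta_\infty$.
\end{proposition}

\begin{proof}[Proof (following \cite{schneider})]
The first claim follows by averaging over instances the identity
\[
\int_\varepsilon^{\sigma^2}\frac{\varepsilon}{\lambda}\dd\lambda+(\mu-y)^2\int_{\sigma^2}^\infty\frac{\varepsilon}{\lambda^2}\dd\lambda
=\varepsilon\Bigl[\log(2\pi\sigma^2)+\frac{(\mu-y)^2}{\sigma^2}\Bigr]-\varepsilon\log(2\pi\varepsilon).
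\]
The second holds because $-U_\infty=\mathrm{MSE}$.
\end{proof}

\subsubsection{Top-\texorpdfstring{$k$}{k} selection}

For $1\le k\le n-1$ and $\gamma>0$, select the $k$ instances with the largest scores $\mu_i-\gamma\sigma_i^2$.
The utility $U_{(k,\gamma)}$ is the mean of $y_i-\gamma\sigma_i^2$ over the selected instances.

\begin{proposition}\label{prop:rtop}
None of the six regression metrics is decision-aligned with $\{U_{(k,\gamma)}\}$.
\end{proposition}

\begin{proof}
Suppose one of them is aligned under $\nu$, and take any pair $\vf,\vg$ from Lemma~\ref{lem:tie}.
In both vectors, instance $1$ has the smallest mean and the largest variance, so it is never selected.
Thus $R(\vf)=s\int\gamma\dd\nu$ and $R(\vg)=t\int\gamma\dd\nu$.
The integral is positive since $\nu\ne0$, and finite since the risk is.
As $s<t$, this contradicts \eqref{eq:tie}.
\end{proof}

\section{Conclusion}

We reproved the alignment results of \citet{schneider} without a theory of separability and without solving for the prior or the transformation.
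The two ties also show concretely what the metrics miss.
In classification, every prediction can improve while four metrics remain fixed.
In regression, a model can turn an abstention into an arbitrarily costly error while all six remain fixed, so reporting the six together does not reveal the change either.

{\small
\begin{thebibliography}{8}
\bibitem[Schneider et~al.(2026)]{schneider}
A.~Schneider, T.~Rochussen, J.~Stiller, and V.~Fortuin.
Decision-aligned evaluation of uncertainty quantification.
arXiv:2606.26990, 2026.

\bibitem[Ahmadian(2026)]{ahmadian}
R.~Ahmadian.
Minimal superior penalties: Characterising and calibrating decision-aware proper scoring rules.
arXiv:2611.03734, 2026.

\bibitem[Schervish(1989)]{schervish}
M.~J. Schervish.
A general method for comparing probability assessors.
\emph{The Annals of Statistics}, 17(4):1856--1879, 1989.

\bibitem[Buja et~al.(2005)]{buja}
A.~Buja, W.~Stuetzle, and Y.~Shen.
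Loss functions for binary class probability estimation and classification: Structure and applications.
Technical report, University of Pennsylvania, 2005.

\bibitem[Gneiting and Raftery(2007)]{gneiting}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102(477):359--378, 2007.

\bibitem[Nixon et~al.(2019)]{nixon}
J.~Nixon, M.~W. Dusenberry, L.~Zhang, G.~Jerfel, and D.~Tran.
Measuring calibration in deep learning.
In \emph{CVPR Workshops}, 2019.

\bibitem[Hanley and McNeil(1982)]{hanley}
J.~A. Hanley and B.~J. McNeil.
The meaning and use of the area under a receiver operating characteristic (ROC) curve.
\emph{Radiology}, 143(1):29--36, 1982.

\bibitem[Wong-Toi et~al.(2023)]{wongtoi}
E.~Wong-Toi, A.~Boyd, V.~Fortuin, and S.~Mandt.
Understanding pathologies of deep heteroskedastic regression.
arXiv:2306.16717, 2023.
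\end{thebibliography}
}

\appendix

\section{Scope of the paper}\label{app:scope}

The main result of \cite{schneider} is distributed over several statements, which correspond to ours as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Decision problem & In \cite{schneider} & Here\\
\midrule
Binary decision & Proposition 3.7, Corollary 3.8 & Propositions \ref{prop:bdpos}, \ref{prop:bdneg}\\
Top-$k$ classification & Proposition 3.9 & Proposition \ref{prop:ctop}\\
Selective prediction & Propositions 3.11, 3.12, Remark 3.13 & Propositions \ref{prop:spneg}, \ref{prop:sppos}\\
Top-$k$ regression & Proposition 3.14 & Proposition \ref{prop:rtop}\\
\bottomrule
\end{tabular}
\end{center}
Apart from Remark~\ref{rem:kn}, the only change is a constant: with Acc defined as negated accuracy, its transformation is $h_{\vy}(x)=x+1$ rather than the identity.
We do not revisit the new metrics proposed in \cite{schneider}, its experiments, or its appendix on multiclass and multivariate outputs.

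\section{Omitted metric definitions}\label{app:metrics}

We use the metrics of \cite{schneider}, all oriented so that lower is better.

\paragraph{Pointwise metrics}
In classification, NLL, BS, and $\mathrm{Acc}+1$ are the averages over instances of
\[
-y_i\log f_i-(1-y_i)\log(1-f_i),\qquad (f_i-y_i)^2,\qquad e_i:=|y_i-\ind_{f_i>1/2}|,
\]
where the NLL is considered for $f_i\in(0,1)$.
In regression, NLL and MSE are the averages of $\frac12\log(2\pi\sigma_i^2)+(y_i-\mu_i)^2/(2\sigma_i^2)$ and of $(y_i-\mu_i)^2$.

\paragraph{Calibration errors (ECE, MCE)}
In classification, fix any partition of $[0,1]$ into finitely many intervals, called bins.
The gap of an occupied bin is the absolute difference between its mean label and its mean prediction.
The ECE is the mean gap weighted by bin counts, and the MCE is the largest gap.
In regression, fix finitely many levels $\alpha_j\in(0,1)$, and let $z_j$ be the standard normal $(1-\alpha_j/2)$-quantile.
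Let $\hat\alpha_j$ be the fraction of instances with $|y_i-\mu_i|>z_j\sigma_i$.
The ECE and MCE are the mean and the maximum of $|\hat\alpha_j-\alpha_j|$.

\paragraph{Ranking metrics (R-AUC, E-Det)}
Uncertainty means predictive entropy, which is strictly decreasing in $|f_i-\frac12|$ in classification and strictly increasing in $\sigma_i^2$ in regression.
The R-AUC is $\frac1n\sum_{j=1}^nE_j$, where $E_j$ is the error rate (in regression, the MSE) of the $j$ least uncertain instances.
E-Det is minus the fraction of pairs $(i,j)$ with $e_i=1$ and $e_j=0$ in which $i$ is the more uncertain, counting equality as one half.
In regression, $e_i$ indicates that $|y_i-\mu_i|>\tau(|y_i|+\eta)$, for fixed $\tau,\eta>0$.

\paragraph{Conventions}
We evaluate E-Det only where both values of $e_i$ occur.
Whenever we rank instances, those of equal rank have the same prediction and label.
The proofs therefore hold under any convention for degenerate cases or tie-breaking.

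\section{Omitted proofs}

\subsection{Proof of Proposition \ref{prop:bdneg}}\label{app:bdneg}

\begin{proof}
Let $M$ be one of the four metrics, and suppose it is aligned under $\nu$.
Choose a nonempty open interval $I\subset(0,\frac12)$ inside one bin.
Fix $\vy=(1,0,\dots,0)$, and write $\langle p,q\rangle:=(p,q,\dots,q)$ for $p,q\in I$.
Instance $1$ is the only misclassified instance.
It is the most uncertain one if $p>q$ and the least uncertain one if $p<q$.
At $\langle p,q\rangle$ we therefore have
\begin{equation}\label{eq:metrics}
\mathrm{ECE}=\mathrm{MCE}=\frac{|p+(n-1)q-1|}{n},\qquad
(\text{R-AUC},\text{E-Det})=
\begin{cases}
\bigl(\frac1{n^2},\,-1\bigr),&p>q,\\[3pt]
\bigl(\frac1n\sum_{j=1}^n\frac1j,\,0\bigr),&p<q,
\end{cases}
\end{equation}
while
\begin{equation}\label{eq:risk}
nR=\int_{[p,1)}(1-c)\dd\nu+(n-1)\int_{(0,q)}c\dd\nu.
\end{equation}

Pick $q'<q<p<p'$ in $I$ with $p'-p=(n-1)(q-q')$.
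By \eqref{eq:metrics}, $M$ takes the same value at $\langle p,q\rangle$ and $\langle p',q'\rangle$.
By \eqref{eq:tie}, so does $R$, and subtracting the two finite risks gives
\[
\int_{[p,p')}(1-c)\dd\nu+(n-1)\int_{[q',q)}c\dd\nu=0.
\]
Both integrands are positive, so the interval $J=(q',q)$ has $\nu(J)=0$.
By \eqref{eq:risk}, $R$ is then constant on $\{\langle x,z\rangle:x,z\in J\}$.
By \eqref{eq:metrics}, $M$ is not constant on this set, which contradicts \eqref{eq:tie}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tie}}\label{app:tie}

\begin{proof}
Define $s>0$ by
\[
(n-1)\log\frac ts=m^2\Bigl(\frac1a-\frac1b\Bigr)-\log\frac ba,
\]
which is a rearrangement of $\mathrm{NLL}(\vf)=\mathrm{NLL}(\vg)$.
Let $m$ be so large that the right-hand side is positive, $m>\tau\eta$, and $m>z_j\sqrt b$ for all $j$.
Then $s<t$.
In both vectors, instance $1$ is the most uncertain, has $e_1=1$, and has its label outside every prediction interval, while all other means are exact.
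So both vectors have $\mathrm{MSE}=m^2/n$, $\text{R-AUC}=m^2/n^2$, and $\text{E-Det}=-1$.
Both also have $\hat\alpha_j=1/n$ for all $j$, and hence the same ECE and MCE.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spneg}}\label{app:spneg}

\begin{proof}
Suppose one of the six metrics is aligned under $\nu$.
Since $\nu\ne0$ and $(0,\infty)=\bigcup_{j\ge2}[1/j,j)$, there are $0<a<b<\infty$ with $\nu([a,b))>0$.
Put $t=a/2$ and take $\vf,\vg$ from Lemma~\ref{lem:tie}, with $m^2>b$.
The two vectors lead to different actions only on instance $1$ for $\lambda\in[a,b)$, and on the other instances for $\lambda\in[s,t)$.
In these cases $\vf$ predicts and $\vg$ abstains.
Subtracting the two finite risks gives
\begin{align*}
n\bigl(R(\vf)-R(\vg)\bigr)
&=\int_{[a,b)}(m^2-\lambda)\dd\nu-(n-1)\int_{[s,t)}\lambda\dd\nu\\
&\ge(m^2-b)\,\nu([a,b))-(n-1)\int_{(0,t)}\lambda\dd\nu.
\end{align*}
The last integral does not depend on $m$.
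It is at most $R(\vg)$, and hence finite, because $\vg$ abstains on every instance when $\lambda<t$.
Thus $R(\vf)>R(\vg)$ for large $m$, although the metric ties $\vf$ and $\vg$.
This contradicts \eqref{eq:tie}.
\end{proof}

\end{document}
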